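# NONSMOOTH CONVEX MINIMIZATION WITHOUT MOMENTUM: BARRIER SMOOTHING BEATS PROXIMITY SMOOTHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smoothing solves max-structured nonsmooth convex problems at the optimal rate $1/k$ when it is combined with momentum. We prove that, up to logarithmic factors, *barrier* smoothing needs no momentum. Applied to the smoothing by any $\nu$-self-concordant barrier, the classical gradient method reaches accuracy $\varepsilon$ on the original problem in $\tilde{\mathcal O}(\nu^{3/4}/\varepsilon)$ iterations. Its analytic step sizes use only gradient norms. Step sizes fixed in advance give $\tilde{\mathcal O}(\nu/\varepsilon)$. We also prove that the standard proximity functions cannot match this. On a class of problems where barrier smoothing has error $\tilde{\mathcal O}(1/k)$, Euclidean and entropy smoothing have worst-case error $\Omega(k^{-3/4}/\ln k)$, for every smoothing parameter and every predetermined sequence of nonnegative step sizes.

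**Index Terms:** Self-concordant barrier, smoothing, gradient method, long step sizes, lower complexity bound.

## 1. INTRODUCTION

We study the convex problem

$$f^*:=\min_{x\in\mathbb R^n}\Big\{f(x):=\max_{y\in\mathcal Y}\{\langle Ax,y\rangle-G(y)\}+q(x)\Big\},\tag{1}$$

where $\mathcal Y\subset\mathbb R^m$ is a compact convex set with nonempty interior, and $G$ and $q$ are convex quadratic functions, possibly linear. We assume that $\|\nabla^2q\|\le L_0$ and that a minimizer $x^*$ exists. Norms are Euclidean, $\|u\|_H:=\langle Hu,u\rangle^{1/2}$, and $\tilde{\mathcal O}$ hides logarithmic factors.

Nesterov [1] smooths (1) by subtracting $\tau p_{\mathcal Y}(y)$ inside the maximum, where $p_{\mathcal Y}$ is a strongly convex proximity function. We call the result $f_\tau$. His fast gradient scheme, applied to $f_\tau$, solves (1) in $\mathcal O(1/\varepsilon)$ iterations. This order cannot be improved even for $f(x)=\|Ax-b\|$ [2].

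Tran-Dinh, Li and Cevher [3] replace the proximity function by a barrier.

**Definition 1.1** ([4, 5]). *A convex $C^3$ function is $M$-self-concordant if its restriction $\varphi$ to any line satisfies $|\varphi'''|\le M(\varphi'')^{3/2}$. It is a $\nu$-self-concordant barrier for $\mathcal Y$ if this holds on $\operatorname{int}\mathcal Y$ with $M=2$, if $(\varphi')^2\le\nu\varphi''$, and if it tends to $+\infty$ at the boundary.*

For such a barrier $b_{\mathcal Y}$, they minimize

$$f_\sigma(x):=\max_{y\in\operatorname{int}\mathcal Y}\{\langle Ax,y\rangle-G(y)-\sigma b_{\mathcal Y}(y)\}+q(x)\tag{2}$$

by the classical gradient method

$$x^{k}:=x^{k-1}-\alpha_k\nabla f_\sigma(x^{k-1}).\tag{3}$$

Their thesis is that barriers allow better step sizes than proximity functions do, and their experiments support it. Their analysis, however, gives both smoothings the same complexity, of order $\varepsilon^{-2}$. This leaves open whether barriers give the gradient method any advantage in rate.

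Later work shows how far step sizes can go under smoothness alone. The silver step sizes [6] have rate $k^{-\log_2(1+\sqrt2)}\approx k^{-1.27}$ on smooth convex functions, which gives about $\varepsilon^{-1.573}$ iterations for (1). That rate is optimal among predetermined step sizes [7, 8]. Adaptive rules can exceed it [9], but we know of none that reaches $k^{-2}$. Full acceleration without momentum is known for quadratics [10], and asymptotically for separable strongly convex functions with random steps [11]. Neither case covers (2).

**Our contributions:**

- With barrier smoothing, iteration (3) attains the optimal dependence on $\varepsilon$, up to logarithms (Theorem 2.1). It uses a fixed $\sigma$ and no momentum, averaging, Hessians or line search.
- With Euclidean or entropy smoothing, all predetermined nonnegative step sizes lose a power of $k$ (Theorem 3.1). The advantage proposed in [3] is therefore present in the exponent of the rate.

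Several ingredients come from earlier work. We order Chebyshev nodes as Lebedev and Finogenov do [12], and split their partial products dyadically as in [12, 13]. Blocks of long steps whose length depends on the gradient norm are used in [14, 15] for functions with a Lipschitz Hessian. Our potential is the usual one for the gradient flow, and versions of it underlie the composition rules in [16]. The lower bound uses checkpoints as in [17, 18] and adapts the hinge chain of [18].

The new ingredients are a damping of the Chebyshev steps that tolerates relative Hessian changes of inverse polylogarithmic size, a restart rule that measures motion in the barrier metric, and hard instances with bounded slopes in polylogarithmic dimension.

**Paper organization:** Section 2 constructs the step sizes and proves the upper bounds. Section 3 compares the two smoothings and proves the lower bound.

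## 2. OPTIMIZATION FRAMEWORK

We first collect the properties of $f_\sigma$. We then study one block of steps, and finally assemble the blocks into an algorithm.

### 2.1. Smoothing via self-concordant barriers

Let $y_c$ minimize $b_{\mathcal Y}$, normalize $b_{\mathcal Y}(y_c)=0$, and put $f_c(x):=\langle Ax,y_c\rangle-G(y_c)+q(x)$. Let $\Lambda$ be the diameter of $A^T\mathcal Y$. Fix positive numbers

$$R\ge\|x^0-x^*\|,\qquad \Delta\ge f(x^0)-f_c(x^0)+\Lambda R,\qquad \bar c\ge\sup_y\|A^T\nabla^2b_{\mathcal Y}(y)^{-1}A\|^{1/2}.$$

The supremum is at most $\Lambda/2$, because Dikin ellipsoids lie in $\mathcal Y$. For $0<\varepsilon\le\min\{\Delta,\bar cR\}$, define

$$\tilde\nu:=16\nu\ln\frac{16\Delta}{\varepsilon},\quad \sigma:=\frac{\varepsilon}{\tilde\nu},\quad L:=L_0+\frac{\bar c^2}{\sigma},\quad \bar T:=\frac{2LR^2}{\varepsilon},\quad \ell:=\lceil\log_2(1+\bar T)\rceil.\tag{4}$$

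Since $\nu\ge1$, we have $\tilde\nu\ge1$ and $\bar T\ge1$.

**Lemma 2.1.** *The function $f_\sigma$ is $(2/\sqrt\sigma)$-self-concordant on $\mathbb R^n$ and satisfies $\nabla^2f_\sigma\preceq LI$. Moreover,*

$$0\le f(x)-f_\sigma(x)\le\frac\varepsilon8\Big(1+\frac{\|x-x^*\|}{R}\Big).\tag{5}$$

*Proof.* The function $\psi:=G/\sigma+b_{\mathcal Y}$ is 2-self-concordant, has a bounded domain, and tends to $+\infty$ at its boundary. Its conjugate $\psi^*$ is therefore 2-self-concordant on $\mathbb R^m$ [4, Theorem 2.4.1]. At corresponding points, $\nabla^2\psi^*=(\nabla^2\psi)^{-1}\preceq(\nabla^2b_{\mathcal Y})^{-1}$. The first two claims follow from $f_\sigma(x)=\sigma\psi^*(Ax/\sigma)+q(x)$.

Estimate (5) is a form of [3, Lemma 2.1]. For $y\in\mathcal Y$ and $s\in(0,1]$, we have $b_{\mathcal Y}((1-s)y+sy_c)\le\nu\ln(1/s)$ [4, Proposition 2.3.2]. Taking $y$ optimal in (1) gives

$$f-f_\sigma\le s(f-f_c)+\sigma\nu\ln(1/s).$$

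Since $f-f_c$ is $\Lambda$-Lipschitz, it is at most $\Delta(1+\|x-x^*\|/R)$. Take $s=\varepsilon/(16\Delta)$. The lower bound in (5) holds because $b_{\mathcal Y}\ge0$. □

**Remark 2.1.** Both examples in [3] have the form (1). In the quadratically constrained example, $G$ is quadratic. In basis pursuit, splitting $y$ into positive and negative parts makes $G$ linear.

In the proofs of this section we work with $F:=f_\sigma/L$. It satisfies $\nabla^2F\preceq I$ and is $M$-self-concordant with $M:=2\sqrt{L/\sigma}$. We use two standard facts ([4, Theorem 2.1.1] and [5, Theorem 4.1.7]). If $H=\nabla^2F(x)$ and $\varrho=\frac M2\|x'-x\|_H$, then

$$(1-\varrho)^2H\preceq\nabla^2F(x')\preceq(1-\varrho)^{-2}H\qquad\text{when }\varrho<1,\tag{6}$$

$$\langle\nabla F(x')-\nabla F(x),x'-x\rangle\ge\frac{\|x'-x\|_H^2}{1+\varrho}.\tag{7}$$

### 2.2. Damped Chebyshev step sizes

Define nodes $\xi_t$ and steps $h_t$, for $t\ge1$, by

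$$\xi_1:=1,\quad \xi_{2t}:=\frac{1-\sqrt{1-\xi_t}}2,\quad \xi_{2t+1}:=\frac{1+\sqrt{1-\xi_t}}2,\qquad h_t:=\xi_t^{-\theta},\quad\theta:=1-\frac1{2\ell}.\tag{8}$$

The choice $\theta=1$ would give Chebyshev steps. Lowering the exponent shortens the steps we use by at most a factor of two, but it makes their partial products decay.

Let $2^{v(t)}$ be the largest power of two dividing $t$, and put $a_t:=4^{v(t)}$. Write $\xi_t=\sin^2\vartheta_t$ with $\vartheta_t\in(0,\pi/2]$. Then $\vartheta_{2t}=\vartheta_t/2$, and $\vartheta_t\ge\pi/4$ for odd $t$. Hence

$$\frac1{2a_t}\le\xi_t\le\frac{\pi^2}{4a_t},\qquad h_t\le2a_t.\tag{9}$$

Below, $N$ is a power of two with $2\le N\le2^\ell$. We set

$$S_N:=\sum_{0<t<N}h_t,\qquad P_{s,t}(\lambda):=\prod_{s<i<t}(1-h_i\lambda),$$

and we fix the constants

$$\Gamma:=\sup_{\rho\ge0}\,4(1+2\rho)(3+2\rho^2)^2e^{-\rho/(2\pi\ell)},\qquad\Theta:=28\ell\Gamma,\qquad K:=600\Theta^3.$$

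Thus $36\le\Gamma=\mathcal O(\ell^5)$ and $K=\mathcal O(\ell^{18})$.

**Lemma 2.2.** *Let $\lambda\in[0,1]$.*

*(a) We have $N^2/20\le S_N\le N^2$ and $|P_{0,N}(\lambda)|\le(1+N^2\lambda/20)^{-1}$.*

*(b) Let $0\le s<t\le N$ and $D:=t-s$. Put $a:=\max_{s<i<t}a_i$, with $a:=0$ if $D=1$. Then*

$$|P_{s,t}(\lambda)|\le\Gamma\,\frac{1+a\lambda}{(1+D^2\lambda)^2}.\tag{10}$$

*If $s=0$ or $t=N$, the right-hand side is at most $\Gamma/(1+D^2\lambda)$.*

*Proof.* Assume $\lambda>0$ and write $\lambda=\xi^\theta$. Then $\xi\le\lambda\le2\max\{\xi,4^{-\ell}\}$. For $u\le1$ we have $u\le u^\theta\le1$, and for $u\ge1$ we have $0\le u^\theta-1\le\theta(u-1)$. Therefore

$$|1-h_i\lambda|\le|1-\xi/\xi_i|,\quad\text{with an extra factor }\theta\text{ on the right when }\xi_i\le\xi.\tag{11}$$

Let $Q(\xi):=4\xi(1-\xi)$, and let $Q^e$ be its $e$-th iterate. By (8), $(1-\xi/\xi_{2i})(1-\xi/\xi_{2i+1})=1-Q(\xi)/\xi_i$. Hence, if $2^e$ divides $j\ge1$,

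$$\prod_{j\le i<j+2^e}(1-\xi/\xi_i)=1-Q^e(\xi)/\xi_{j/2^e}.\tag{12}$$

(a) By (9), $S_N\le2\sum_{0<t<N}a_t=N(N-1)$. The smallest node with index below $N$ is $\xi_{N/2}=\sin^2(\pi/N)$, which lies in $[4/N^2,\pi^2/N^2]$. Thus $S_N\ge h_{N/2}\ge N^2/(2\pi^2)\ge N^2/20$.

If $\xi\le\xi_{N/2}$, all factors of $P_{0,N}(\lambda)$ lie in $[0,1]$, and one of them is at most $1-N^2\lambda/20$. Otherwise, (11) and (12) give

$$|P_{0,N}(\lambda)|\le\prod_{e<\log_2N}(1-Q^e(\xi))=\frac{Q^{\log_2N}(\xi)}{N^2\xi}\le\frac1{N^2\xi}.$$

In this case $N^2\xi\ge4$ and $\lambda\le2\xi$, so $N^2\xi\ge1+N^2\lambda/20$.

(b) The case $D=1$ is clear. Put $\rho:=D\sqrt\xi$ and $\Omega(e):=\max\{1,4^e\xi\}$. Since $0\le Q^e(\xi)\le\min\{1,4^e\xi\}$, inequality (9) gives

$$0\le Q^e(\xi)/\xi_{j/2^e}\le2\cdot4^{v(j)}\xi/\Omega(e).$$

So (12) has modulus at most 1 if $v(j)=e$ or $4^{v(j)}\xi\le1$. In all cases its modulus is at most $2\Omega(v(j))/\Omega(e)$.

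Let $j$ now be the index in $(s,t)$ with $a_j=a$, and put $e_0:=v(j)$. Maximality implies $j-s\le2^{e_0}$ and $t-j\le2^{e_0}$.

Split the indices in $(s,j)$ according to the binary expansion of $j-s-1$, with the longest piece next to $j$. A piece of length $2^e$ starts at an index of valuation exactly $e$, so it contributes at most 1.

Next write $t-j=2^{e_1}+2^{e_2}+\cdots$ with $e_1>e_2>\cdots$, and split $[j,t)$ in this order. The $i$-th piece starts at an index of valuation $e_{i-1}$, so the ratios $\Omega(e_{i-1})/\Omega(e_i)$ telescope. The factor 2 is needed only when $4^{e_{i-1}}\xi>1$. This happens at most $1+n'$ times, where $n'$ counts the powers of two in $(\xi^{-1/2},D]$, and $2^{n'}\le1+2\rho$. Thus

$$\prod_{s<i<t}|1-\xi/\xi_i|\le2(1+2\rho)\,\Omega(e_0)\le2(1+2\rho)(1+a\lambda).$$

Choose a power of two in $[\pi/(2\sqrt\xi),\pi/\sqrt\xi)$. By (9), each of its multiples $i$ has $\xi_i\le\xi$, and at least $\rho/\pi-1$ of them lie in $(s,t)$. So (11) supplies the factor $\theta^{\rho/\pi-1}\le2e^{-\rho/(2\pi\ell)}$. Together with $1+D^2\lambda\le3+2\rho^2$, this proves (10). Finally, $2^{v(j)}\le\min\{j,N-j\}$, so $a\le D^2$ when $s=0$ or $t=N$. □

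A change in the Hessian creates an error. Long steps amplify that error, which then creates further errors. The next lemma sums this whole cascade. Put $\kappa(d):=d^{-2}$ for $d\ge1$ and $(\kappa*\omega)_t:=\sum_{0\le s<t}\kappa(t-s)\omega_s$.

**Lemma 2.3.** *Let $\gamma:=1/(14\ell)$, $\omega_0:=1$, and $\omega_t:=\gamma a_t(\kappa*\omega)_t$ for $t\ge1$. Then*

$$\sum_{0<t<N}\omega_t\le\sum_{0<t<N}\frac{N^2}{(N-t)^2}\,\omega_t\le1.$$

*Proof.* We prove a more general claim by induction on $e$. Let $N=2^e$ and $7e\gamma<1$. If a nonnegative sequence satisfies $\omega_t\le\gamma a_t(\kappa*\omega)_t$ for $0<t<N$, then

$$N^2(\kappa*\omega)_N\le\frac{\omega_0}{1-7e\gamma}.$$

This is an equality for $e=0$. For $e\ge1$, note that

$$\sum_{0<d<D}\kappa(d)\kappa(D-d)=\frac1{D^2}\sum_{0<d<D}\Big(\frac1d+\frac1{D-d}\Big)^2\le7\kappa(D).$$

Since $a_s=1$ for odd $s$, the odd indices contribute at most $7\gamma(\kappa*\omega)_t$ to $(\kappa*\omega)_t$, for every $t\le N$. With $\omega'_t:=\omega_{2t}$, it follows that

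$$(\kappa*\omega)_{2t}\le\frac{(\kappa*\omega')_t}{4(1-7\gamma)}.$$

As $a_{2t}=4a_t$, the sequence $\omega'$ satisfies the hypothesis with $e-1$ and $\gamma':=\gamma/(1-7\gamma)$. The identity $(1-7\gamma)(1-7(e-1)\gamma')=1-7e\gamma$ completes the induction.

For $\gamma=1/(14\ell)$ and $e\le\ell$, the bound is at most 2. The term of index 0 equals 1, and subtracting it proves the lemma. □

### 2.3. One block of steps

An *$N$-block* from $x$ consists of the steps $x_1:=x$ and $x_{t+1}:=x_t-h_t\nabla F(x_t)$ for $0<t<N$. Its output is $x^+:=x_N$. With $g:=\nabla F(x)$ and $H:=\nabla^2F(x)$, define $\beta_N(x)\ge0$ by

$$\beta_N(x)^2:=\min_u\{N^2\|u\|_H^2+\|g-u\|^2\}=\langle\Phi g,g\rangle,\qquad\Phi:=N^2H(I+N^2H)^{-1}.\tag{13}$$

This quantity measures the part of the gradient on which curvature acts during the block. It is nondecreasing in $N$, and $\beta_N(x)\le\min\{\|g\|,N\|g\|_H\}$. We also use the potential

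$$V(T,x):=\|x-x^*\|^2+2T\big(F(x)-F(x^*)\big)+T^2\|\nabla F(x)\|^2.$$

**Lemma 2.4.** *Let $r:=\|\nabla F(x)\|$ and $r_+:=\|\nabla F(x^+)\|$.*

*(a) Suppose that $KMN\beta_N(x)\le1$. Then $r_+\le r$,*

$$\beta_{2N}(x^+)\le15\sqrt{r^2-r_+^2},$$

*and $V(T+S_N,x^+)\le V(T,x)$ for all $T\ge KN^2$.*

*(b) Suppose that $N=2$. Then $r_+\le r$ and $V(T+1,x^+)\le V(T,x)$ for all $T\ge0$. If also $60KM\sqrt{r^2-r_+^2}\le1$, then the hypothesis of (a) holds.*

*Proof.* (a) Write $\beta:=\beta_N(x)$, $S:=S_N$, $g_t:=\nabla F(x_t)$ and $g^+:=g_N$. Put $W:=\Theta N\beta$ and $\delta:=2\Theta/K$, so that $\delta\Theta^2=1/300$. The hypothesis gives $2MW\le\delta$. By (6),

$$(1-\delta)H\preceq\nabla^2F\preceq(1+\delta)H\quad\text{on }\mathcal E:=\{x':\|x'-x\|_H\le W\}.\tag{14}$$

*Step 1: the block stays in $\mathcal E$.* We show by induction that $w_t:=h_t\|g_t\|_H\le W\omega_t$ for $0<t<N$.

Suppose this holds below $t$. By Lemma 2.3, the points $x_1,\dots,x_t$ lie in $\mathcal E$. For $s<t$, (14) shows that the mean Hessian on $[x_s,x_{s+1}]$ equals $H+H^{1/2}E_sH^{1/2}$ with $\|E_s\|\le\delta$. Hence $g_{s+1}=(I-h_sH)g_s-H^{1/2}e_s$ with $\|e_s\|\le\delta w_s$, and

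$$g_t=P_{0,t}(H)g-\sum_{0<s<t}P_{s,t}(H)H^{1/2}e_s.\tag{15}$$

Since $H=\Phi\,(N^{-2}I+H)$ and $t\le N$, Lemma 2.2(b) gives

$$\|P_{0,t}(H)g\|_H\le\Gamma\beta/t\le\Gamma N\beta\,\kappa(t).$$

It also gives

$$\lambda|P_{s,t}(\lambda)|\le\Gamma(D^{-2}+aD^{-4})\le\Gamma\Big(\kappa(t-s)+\sum_{s<j<t}\kappa(t-j)\,a_j\,\kappa(j-s)\Big).$$

Using $h_t\le2a_t$ and $a_j(\kappa*\omega)_j=\omega_j/\gamma$, we obtain

$$w_t\le2a_t\Gamma\Big(N\beta\,\kappa(t)+\delta W(1+\gamma^{-1})\sum_{0<s<t}\kappa(t-s)\omega_s\Big).$$

Now $2\Gamma=\gamma\Theta$ and $\delta\Theta(1+\gamma^{-1})\le\delta\Theta^2\le1$. So $w_t\le W\gamma a_t(\kappa*\omega)_t=W\omega_t$, as claimed. In particular $\sum_tw_t\le W$, and (15) also holds for $t=N$.

*Step 2: the final gradient.* By (15),

$$g^+=P_{0,N}(H)g-H^{1/2}(I+N^2H)^{-1}e,\qquad e:=\sum_{0<s<N}(I+N^2H)P_{s,N}(H)e_s.$$

Lemmas 2.2(b) and 2.3 give

$$\|e\|\le\Gamma\delta\sum_{0<s<N}\frac{N^2w_s}{(N-s)^2}\le\Gamma\delta W\le\frac{N\beta}{300}.$$

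The error term in $g^+$ therefore has the form $\Phi^{1/2}e'$ with $\|e'\|\le\beta/300$, and its $H$-norm is at most $\beta/(300N)$. Lemma 2.2(a) gives $I-P_{0,N}(H)^2\succeq\Phi/20$ and $HP_{0,N}(H)^2\preceq20\Phi/N^2$. Consequently,

$$r^2-r_+^2\ge\frac{\beta^2}{25},\qquad\|\Phi^{1/2}g^+\|\le\frac{301}{300}\beta,\qquad\|g^+\|_H\le\frac{5\beta}N.\tag{16}$$

Since $\nabla^2F(x^+)\preceq2H$, formula (13) yields

$$\beta_{2N}(x^+)^2\le8\|\Phi^{1/2}g^+\|^2\le9\beta^2\le225(r^2-r_+^2).$$

*Step 3: the potential.* Let $d:=x-x^+=\sum_th_tg_t$. We have $\|x^+-x_t\|_H\le W$ for every $t$. By convexity and (14),

$$\langle g_t,x^+-x^*\rangle\ge F(x_t)+\langle g_t,x^+-x_t\rangle-F(x^*)\ge F(x^+)-F(x^*)-W^2.$$

Sum this with weights $h_t$, and use $\|x^+-x^*\|^2=\|x-x^*\|^2-2\langle d,x^+-x^*\rangle-\|d\|^2$. The result is

$$\|x^+-x^*\|^2+2S\big(F(x^+)-F(x^*)\big)\le\|x-x^*\|^2-\|d\|^2+2SW^2.$$

We also have $F(x^+)-F(x)\le-\langle g^+,d\rangle$ and $-\|d\|^2\le S^2r_+^2-2S\langle g^+,d\rangle$. Thus

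$$V(T+S,x^+)-V(T,x)\le2SW^2+2(T+S)\sum_th_t\langle g^+,g^+-g_t\rangle-T^2(r^2-r_+^2).$$

By (14) and (16), $\langle g^+,g^+-g_t\rangle\le2\|g^+\|_HW\le10\Theta\beta^2$. Moreover $W^2\le20S\Theta^2\beta^2$. The right-hand side is therefore at most

$$\beta^2\big(40S^2\Theta^2+20(T+S)S\Theta-T^2/25\big).$$

This is nonpositive, because $S\Theta\le T\Theta/K\le10^{-5}T$.

(b) Here $x^+=x-g$. Cocoercivity of $\nabla F$ gives $r^2-r_+^2\ge\langle g-g^+,g\rangle\ge0$. Smoothness and convexity give

$$F(x)-F(x^+)\ge\langle g^+,g\rangle+\tfrac12\|g-g^+\|^2=\tfrac12(r^2+r_+^2).$$

Together with $\langle g,x-x^*\rangle\ge F(x)-F(x^*)$, this implies

$$\|x^+-x^*\|^2+2\big(F(x^+)-F(x^*)\big)\le\|x-x^*\|^2-r_+^2.$$

Hence $V(T+1,x^+)-V(T,x)\le-r_+^2-2Tr_+^2+(T+1)^2r_+^2-T^2r^2\le0$.

For the last claim put $u:=M\|g\|_H$. By (7),

$$\frac{u^2}{1+u/2}\le M^2(r^2-r_+^2)\le(60K)^{-2}.$$

So $u\le2$, and then $u\le\sqrt2/(60K)$. Thus $2KM\beta_2(x)\le4Ku\le1$. □

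### 2.4. The gradient method with analytic step sizes

By Lemma 2.4, a small drop in the gradient norm certifies that the next block may be long. This gives the following method. The choice of block length uses only scalars.

**Algorithm 1** (*Long-step barrier-gradient method*)

> **Inputs:** $x^0$ and the parameters (4). Set $x:=x^0$, $T:=0$ and $N:=2$.
>
> **while** $T<\bar T$ **do**
> 1. Set $r:=\|\nabla f_\sigma(x)\|$.
> 2. For $t=1,\dots,N-1$, update $x:=x-(h_t/L)\nabla f_\sigma(x)$.
> 3. Set $r_+:=\|\nabla f_\sigma(x)\|$ and $T:=T+S_N$.
> 4. Replace $N$ by the largest power of two $N'\in[4,2N]$ such that $KN'^2\le T$ and $30KN'\sqrt{r^2-r_+^2}\le\sqrt{\sigma L}$. If there is none, set $N:=2$.
>
> **end while**

The *predetermined variant* changes only Step 4. It takes the largest power of two $N'\ge4$ such that

$$KN'^2\le T\quad\text{and}\quad3KN'R\sqrt{L/\sigma}\le T,\tag{17}$$

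and again sets $N:=2$ if there is none. Its step sizes depend only on $\varepsilon,\nu,\bar c,L_0,R$ and $\Delta$.

**Theorem 2.1.** *Both variants stop at a point $x^k$ with $f(x^k)-f^*\le\varepsilon$ and $\|\nabla f_\sigma(x^k)\|\le\varepsilon/R$. With an absolute constant $C$, the number of gradient steps satisfies*

$$k\le C\ell^{9}\Big(\tilde\nu^{3/4}\,\frac{\bar cR}{\varepsilon}+\tilde\nu^{1/4}R\sqrt{\frac{L_0}\varepsilon}\Big)\quad\text{for Algorithm 1},\tag{18}$$

$$k\le C\ell^{19}\Big(\tilde\nu\,\frac{\bar cR}{\varepsilon}+\tilde\nu^{1/2}R\sqrt{\frac{L_0}\varepsilon}\Big)\quad\text{for the predetermined variant}.\tag{19}$$

*Proof.* Number the blocks $j=0,1,\dots$. Block $j$ has parameter $N_j$ and starts with $T=T_j$ and $\|\nabla F\|=r_j$. Write $s_j:=S_{N_j}=T_{j+1}-T_j$. Either $N_j=2$ or $KN_j^2\le T_j<\bar T$. Hence $N_j\le2^\ell$, every $T_j$ is at most $2\bar T$, and $T_{j+1}\le2T_j$ for $j\ge1$.

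*Accuracy.* Suppose that $V(T,x)\le R^2$ and $T\le2\bar T$, and let $d:=\|x-x^*\|$. By (5),

$$\frac{2T}L\big(f(x)-f^*\big)+T^2\|\nabla F(x)\|^2\le2R^2+Rd-d^2\le\frac94R^2.\tag{20}$$

We check by induction that $V\le R^2$ after every block, and that every block with $N\ge4$ satisfies the hypothesis of Lemma 2.4(a). Initially $V(0,x^0)\le R^2$.

In Algorithm 1, the second test in Step 4 reads $15KMN_{j+1}(r_j^2-r_{j+1}^2)^{1/2}\le1$. If $N_{j+1}\ge4$, then Lemma 2.4(a) applies to block $j$. This follows from the induction hypothesis when $N_j\ge4$, and from Lemma 2.4(b) when $N_j=2$. The resulting bound on $\beta_{2N_j}$ gives the hypothesis for block $j+1$.

In the predetermined variant, (20) gives $\beta_N(x)\le\|\nabla F(x)\|\le3R/(2T)$, so the hypothesis follows from (17).

In both variants, Lemma 2.4 now shows that $V$ and $r_j$ do not increase. At termination $T\ge\bar T$, and (20) gives both accuracy claims. It also gives $r_j\le3R/(2T_j)$ for all $j\ge1$.

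*Proof of (18).* Call a block *free* if $N_{j+1}=2N_j$. The sum of $N_j$ over a run of free blocks is less than the parameter of the block that follows the run. So, up to a factor of two, it suffices to count the other blocks. The first and last blocks cost $\mathcal O(\sqrt{\bar T})$. For each remaining block, $2N_j$ fails one of the two tests.

*Case 1:* $4KN_j^2>T_{j+1}$. Then $N_j\le20s_j/N_j\le40\sqrt K\,s_j/\sqrt{T_{j+1}}$. These blocks cost $\mathcal O(\sqrt{K\bar T})$ in total.

*Case 2:* $30KMN_j(r_j^2-r_{j+1}^2)^{1/2}>1$. Then

$$N_j=N_j^{3/2}N_j^{-1/2}\le(20s_j)^{3/4}(30KM)^{1/2}(r_j^2-r_{j+1}^2)^{1/4}.$$

Over the blocks with $T_j\in[2^i,2^{i+1})$, we have $\sum s_j\le2^{i+2}$ and $\sum(r_j^2-r_{j+1}^2)\le9R^2/4^{i+1}$. By Hölder's inequality, these blocks cost $\mathcal O(\sqrt{KMR}\,2^{i/4})$. Summing over $i$ gives $\mathcal O(\sqrt{KMR}\,\bar T^{1/4})$.

Since $MR=\sqrt{2\tilde\nu\bar T}$, we get $k=\mathcal O(\tilde\nu^{1/4}\sqrt{K\bar T})$. Substituting (4) gives (18).

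*Proof of (19).* For $j\ge1$, the value $2N_j$ violates (17). Therefore

$$N_j\le\frac{20s_j}{N_j}=\mathcal O\Big(s_j\sqrt{K/T_j}+s_jKMR/T_j\Big).$$

The sum over $j$ is $\mathcal O(\sqrt{K\bar T}+KMR\,\ell)=\mathcal O(\ell^{19}\sqrt{\tilde\nu\bar T})$, which gives (19). □

**Remark 2.2.** The unit ball has the barrier $-\ln(1-\|y\|^2)$, with $\nu=1$, and we may take $\bar c=\|A\|$. For $f(x)=\|Ax-b\|$, both bounds become $\tilde{\mathcal O}(\|A\|R/\varepsilon)$. This matches the lower bound $\Omega(\|A\|R/\varepsilon)$ for deterministic methods that access $A$ through matrix-vector products [2].

## 3. BARRIER VS. PROXIMITY SMOOTHING

We now run the classical gradient method on both smoothings of the same problems, with step sizes fixed in advance in both cases.

### 3.1. Theoretical comparison

Let $\mathcal P_k$ be the class of problems (1), together with starting points, such that $G$ is linear and

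$$\mathcal Y=\prod_{i=1}^m[0,\delta_i],\quad0<\delta_i\le1,\quad m\le C_1\ln^2k,\quad\|A\|\le2,$$

and such that $R=1$, $\Delta=k^3$ and $L_0=k$ are valid bounds. Here $C_1$ is a large absolute constant. The value $L_0=k$ balances the two terms of the optimal rate, $L_0/k^2+1/k$.

We use the logarithmic barrier of the box and the two standard proximity functions,

$$p_{\mathcal Y}(y)=\tfrac12\|y\|^2\qquad\text{or}\qquad p_{\mathcal Y}(y)=\sum_i\big[y_i\ln y_i+(\delta_i-y_i)\ln(\delta_i-y_i)\big]+\text{const}.\tag{21}$$

**Theorem 3.1.** *The following statements hold for all sufficiently large $k$.*

*(a) There are $\sigma>0$ and $\alpha_1,\dots,\alpha_k\ge0$ such that, on every problem in $\mathcal P_k$, the gradient method on $f_\sigma$ satisfies*

$$f(x^k)-f^*\le\frac{(\ln k)^{\mathcal O(1)}}{k}.$$

*(b) For either function in (21), every $\tau>0$ and all $\alpha_1,\dots,\alpha_k\ge0$, there is a problem in $\mathcal P_k$ on which the gradient method on $f_\tau$ satisfies*

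$$f(x^k)-f^*\ge\frac{c}{k^{3/4}\ln k},$$

*where $c>0$ is an absolute constant.*

Part (a) follows from (19). The logarithmic barrier has $\nu\le2m$ and Hessian at least $8I$, so $\bar c=1$ is valid. The right-hand side of (19) is then at most $k$ for a suitable $\varepsilon=(\ln k)^{\mathcal O(1)}/k$, and we pad the schedule with zero steps. Part (b) is proved in Section 3.2.

**Table 1:** Error $f(x^k)-f^*$, up to logarithms. The first three rows are upper bounds for fixed problem parameters.

| Method | Barrier smoothing | Proximity smoothing |
|---|---|---|
| Fast gradient scheme [1] | $k^{-1}$ | $k^{-1}$ |
| Gradient method, short steps [3] | $k^{-1/2}$ | $k^{-1/2}$ |
| Gradient method, silver steps [6] | $k^{-0.635}$ | $k^{-0.635}$ |
| Gradient method, best predetermined steps on $\mathcal P_k$ | **at most $k^{-1}$** | **at least $k^{-3/4}$** |

**Remark 3.1.** Regularity of the Hessian in the Euclidean metric does not explain the gap. On $\mathcal P_k$, the entropy smoothing is analytic and satisfies

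$$|D^3f_\tau[h,u,u]|\le(2/\tau)\|h\|\,D^2f_\tau[u,u].$$

The barrier smoothing satisfies the same inequality with $\sigma$ in place of $\tau$. By part (b), this inequality is not enough for the rate $1/k$. Theorem 2.1 uses stability of the Hessian on the whole Dikin ellipsoid, which is very long in directions of low curvature.

### 3.2. Proof of the lower bound

Fix $p_{\mathcal Y}$, $\tau$ and the step sizes, and put

$$Z:=400k^{3/4},\qquad w:=\frac1{200Z},\qquad\varepsilon:=\frac{w}{24\ln k}.$$

Suppose, for a contradiction, that the final error is at most $\varepsilon$ on every problem in $\mathcal P_k$.

If $u_i$ is the coefficient of $y_i$ in $\langle Ax,y\rangle-G(y)$, the smoothed maximizer for the two functions in (21) is

$$y_i=\min\{\delta_i,[u_i/\tau]_+\}\qquad\text{or}\qquad y_i=\frac{\delta_i}{1+e^{-u_i/\tau}}.$$

**Lemma 3.1.** *We have $\tau\le6\varepsilon$, $\ \sum_t\ln(1+\alpha_t)\le4\sqrt k$ and $\ \sum_t\alpha_t\le k^2$.*

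*Proof.* Take $\mathcal Y=[0,1]$, $A=1$, $G=0$ and $x^0=\min\{\tau,1\}/2$. Let $y^0\in(0,2/3]$ be the smoothed maximizer at $x^0$, and put $q(x):=-y^0x$. Then $x^*=0$ and $\nabla f_\tau(x^0)=0$. The method never moves, and its error is $(1-y^0)x^0\ge\min\{\tau,1\}/6$. This gives the first claim.

Next take $A=0$, $G=0$, $q(x)=\lambda x^2/2$ with $0<\lambda\le k$, and $x^0=1$. Since $\varepsilon\le1/2$, the polynomial $P(\lambda):=\prod_t(1-\alpha_t\lambda)$ satisfies $|P(\lambda)|\le\lambda^{-1/2}$.

Let $0<\mu\le1$. By the extremal growth of Chebyshev polynomials outside $[\mu,k]$,

$$\prod_t(1+\mu\alpha_t)=P(-\mu)\le\mu^{-1/2}\cosh\Big(k\operatorname{arccosh}\Big(1+\frac{4\mu}{k-\mu}\Big)\Big)\le\mu^{-1/2}e^{4\sqrt{k\mu}}.$$

The choice $\mu=1$ gives the second claim. The choice $\mu=1/k$ gives $\sum_t\alpha_t\le e^4k^{3/2}\le k^2$. □

Since $w/\tau\ge4\ln k$, both smoothings satisfy $0\le y_i\le\delta_i$ and

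$$u_i\le-w\ \Rightarrow\ y_i\le k^{-4},\qquad u_i\ge w\ \Rightarrow\ y_i\ge\delta_i-k^{-4}.\tag{22}$$

Select *checkpoints* $0=t_0<t_1<\dots<t_{m-1}\le k$. Let $b_i:=\alpha_{t_i}$, let $s_i$ be the sum of the steps strictly between $t_{i-1}$ and $t_i$, and let $s_m$ be the sum of the steps after $t_{m-1}$. Define the *amplitudes*

$$D_1:=1,\qquad D_{i+1}:=0.95\,b_i\min\Big\{1,\frac{D_i}{2s_i+1}\Big\}.\tag{23}$$

The amplitude $D_{i+1}$ is a lower bound on how far step $t_i$ throws the iterate past the next hinge. The minimum with 1 keeps all slopes bounded.

**Lemma 3.2.** *Suppose that $m\le C_1\ln^2k$, all $D_i\ge100w$, $D_m\ge1$ and $s_m\le ZD_m$. Then some problem in $\mathcal P_k$ has $f(x^k)-f^*\ge1/(8Z)$.*

*Proof.* For $i<m$ put

$$\delta_i:=0.99\min\Big\{1,\frac{D_i}{2s_i+1}\Big\},\qquad l_{i+1}:=\delta_is_i+2w,$$

and put $\delta_m:=1/(4Z)$ and $l_1:=0$. On $\mathbb R^{m+1}$, with subscripts now denoting coordinates, define

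$$f(x):=\sum_{i=1}^m\delta_i[u_i]_+,\qquad u_i:=x_i-x_{i+1}-l_i,\qquad x^0:=(1,0,\dots,0).$$

Then $x^*=0$ and $f^*=0$. Since $\sum_il_i\le k^2+2wm$ and $\Lambda\le2\sqrt m$, this problem belongs to $\mathcal P_k$.

A step of size $\alpha$ adds $\alpha(y_{j-1}-y_j)$ to $x_j$, where $y_0=y_{m+1}=0$. In particular, it lowers $u_i$ by at most $2\alpha\delta_i$.

For $i<m$, let phase $i$ consist of the iterates $x^t$ with $t_{i-1}\le t<t_i$. We show by induction on $t$ that:

- $u_i\ge D_i$ at $x^{t_{i-1}}$, for every $i\le m$;
- throughout phase $i$, we have $u_i\ge w$ and $u_j\le-w$ for all $j>i$.

These statements hold at $x^0$. Suppose they hold at all earlier iterates, and let $s$ be the sum of the steps taken since $x^{t_{i-1}}$. By (22) and $\sum_t\alpha_t\le k^2$,

$$|x_{i+1}-\delta_is|\le2k^{-2},\qquad|x_j|\le k^{-2}\quad(j\ge i+2).$$

For large $k$ we have $3k^{-2}\le w$, so $u_j\le-w$ for $j\ge i+2$. Inside phase $i$ we have $s\le s_i$. Hence $u_{i+1}\le-w$ and

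$$u_i\ge D_i-2\delta_is_i\ge0.01D_i\ge w.$$

At $x^{t_i}$ we have $s=s_i+b_i$. Hence

$$u_{i+1}\ge\delta_ib_i-3w\ge1.04D_{i+1}-3w\ge D_{i+1}.$$

This completes the induction.

Finally, at $x^k$ we have $u_m\ge D_m-2\delta_ms_m\ge1/2$. So $f(x^k)\ge\delta_m/2=1/(8Z)$. □

It remains to find suitable checkpoints. The next lemma shows that, as long as the remaining steps have a large sum, a few more checkpoints double the amplitude.

**Lemma 3.3.** *Suppose that the amplitude after some checkpoint is $D\ge1$, and that the later steps sum to more than $ZD$. Then $\mathcal O(\ln k)$ further checkpoints raise the amplitude to at least $2D$, and all new amplitudes are at least $100w$.*

*Proof.* Let the *window* consist of the later steps, up to and including the first one at which their sum exceeds $ZD$. Put $B:=3D$. A *chain* is a choice of further checkpoints in the window, each with step size at least $B$.

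Every step $b$ in the window is preceded, within the window, by a sum of at most $ZD$. By (23), choosing $b$ as the first new checkpoint gives an amplitude of at least

$$b/(4Z).\tag{24}$$

Let $J:=\lceil20\ln(8k^2)\rceil$. We claim that some chain with at most $2J$ checkpoints reaches amplitude $2D$.

The lemma follows from this claim. Take such a chain with the fewest checkpoints. If one of its amplitudes were below the bound (24) for that checkpoint, we could drop all its earlier checkpoints, because (23) is monotone in $D_i$. So every amplitude is at least $B/(4Z)\ge100w$.

Suppose the claim is false. Then the minimum in (23) never equals 1 along a chain with at most $2J$ checkpoints, since that would give an amplitude of at least $0.95B>2D$. Along such a chain, the amplitude is thus multiplied by $\varrho_i:=0.95b_i/(2s_i+1)$ at each checkpoint.

For $z\ge B$, consider the chain of all steps in the window that exceed $z$, and let $j(z)$ be their number. Its ratios satisfy

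$$\sum_i\ln\varrho_i\le0.05\,j(z)+1.\tag{25}$$

Indeed, if $j(z)\le2J$, their product is less than 2. Otherwise, split the chain into consecutive groups of between $J$ and $2J$ checkpoints, and use each group as a chain by itself. By (24), the product of the ratios in a group is less than $8ZD\le8k^2\le e^{0.05J}$. Multiplying over the groups proves (25).

We now turn (25) into a differential inequality. Define

$$\psi_z(b):=\begin{cases}b,&b\le z,\\ z+z\ln(b/z),&b>z,\end{cases}\qquad U(z):=\frac{j(B)}2+\sum_b\psi_z(b),$$

where sums over $b$ run over the steps in the window. Then

$$U'(z)=\sum_{b>z}\ln(b/z),\qquad U(z)-zU'(z)=\frac{j(B)}2+\sum_{b\le z}b+z\,j(z).$$

Concavity of the logarithm gives $\ln(2s_i+1)\le\ln(4z)-1+(2s_i+1)/(4z)$. Hence

$$\ln\varrho_i\ge\ln(b_i/z)-0.45-\frac{2s_i+1}{4z}.$$

Insert this into (25), and use $\sum_is_i\le\sum_{b\le z}b$ and $j(z)\le j(B)$. We obtain $2zU'\le(U-zU')+2z$, that is,

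$$3z\,(U-z)'\le U-z.$$

So $(U(z)-z)/z^{1/3}$ is nonincreasing on $[B,\infty)$.

Let $S'>ZD$ be the sum of the window, and take $z:=S'/e\ge B$. The function $\psi_z$ is concave and vanishes at 0, so it is subadditive. Thus $U(z)\ge\psi_z(S')=2z$. It follows that $z\le U(B)(z/B)^{1/3}$, and therefore

$$\frac Z{3e}\le\frac zB\le\Big(\frac{U(B)}B\Big)^{3/2}.$$

Finally, $\psi_B(b)/B\le2\ln(1+b)$ and $j(B)/(2B)\le\sum_b\ln(1+b)$. Lemma 3.1 then gives $U(B)/B\le12\sqrt k$. Hence $Z\le3e\cdot12^{3/2}k^{3/4}<400k^{3/4}$, a contradiction. □

*Proof of Theorem 3.1(b).* Start from $t_0=0$ and $D_1=1$. Apply Lemma 3.3 as long as the remaining steps sum to more than $Z$ times the current amplitude. Each application at least doubles the amplitude, and all the steps sum to at most $k^2$. So the process stops after $\mathcal O(\ln k)$ applications, with $m=\mathcal O(\ln^2k)$.

The hypotheses of Lemma 3.2 then hold. It gives a problem in $\mathcal P_k$ with error at least $1/(8Z)>\varepsilon$, contrary to our assumption. □

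## 4. CONCLUSIONS

The choice of smoothing changes the rate that the classical gradient method can achieve. With any self-concordant barrier, step sizes alone give the rate $1/k$ on the nonsmooth problem, up to logarithms. With Euclidean or entropy smoothing, predetermined step sizes cannot improve on $k^{-3/4}$ over the class $\mathcal P_k$, again up to a logarithm.

These results concern exponents. The constants and logarithmic factors in Theorem 2.1 are large, and we make no claim about practical performance. The factor $\nu^{3/4}$ is worse than the factor $\nu^{1/2}$ that the fast gradient scheme gives on $f_\sigma$, and we do not know the best exponent without momentum. The lower bound covers a fixed $\tau$ and nonnegative predetermined steps, and it uses the quadratic term $q$ in Lemma 3.1. Extending it to adaptive steps, to a varying $\tau$, or to linear $q$ remains open.
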